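# A Short Proof of the Generalization Bound for Similar-Dissimilar-Unlabeled Bags, with a Correction for Paired Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feng et al. gave a uniform generalization error bound for *multiple-instance learning* from similar, dissimilar, and unlabeled bags, using the double hinge loss and a norm-bounded linear model. Such bounds are usually proved by symmetrization and the contraction lemma. We give a short proof that needs neither. It follows a single maximizer as one bag is added to a sample of Poisson size, and then applies McDiarmid's inequality. When the pooled bags are independent and the complexity constant has its usual distribution-free meaning, the proof yields every published constant, including a coefficient that the usual argument doubles. When pairs rather than individual bags are independent, we show that the published inequality is false in general. Our proof then gives it with the number of similar pairs halved, and the resulting factor $\sqrt2$ in the confidence term cannot be replaced by a smaller absolute constant.

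**Index Terms**—Multiple-Instance Learning, Similar-Dissimilar-Unlabeled Classification, Generalization Error Bound, Poissonization

## 1 Introduction

Many weakly supervised methods rewrite the classification risk in terms of the data that can actually be observed. Bao et al. [1] did this for similar pairs and unlabeled points, and Shimada et al. [2] added dissimilar pairs. Feng et al. [3], [4] carried the approach over to *multiple-instance learning* (MIL) [5], where labels are attached to bags of instances. The main theorem of [4] bounds the gap between the empirical and expected risks, uniformly over a class of bag-level linear classifiers.

The simplest proof we know for results of this kind is the Rademacher argument [6], [7], which is also the one used in [1], [2]. It first reduces the problem to an expected supremum by McDiarmid's inequality [8]. It then introduces a ghost sample and random signs, removes the loss one coordinate at a time by the contraction lemma [9], and bounds the remaining Rademacher average. Under the conventions of [1], [2], symmetrization costs a factor of two that does not appear in the bound of [4]. (The main text of [4] does not contain its proof, so our comparison is with this standard argument.)

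Can the middle steps be avoided? We show that they can, because every loss in the risk estimator is *monotone* in the classifier's output. Our contributions are the following.

- We replace symmetrization and contraction by one elementary lemma for monotone losses and linear classes. It uses no ghost sample, random signs, or induction, and its leading constant is one.
- We deduce [4, Theorem 1] with its published constants when the pooled bags are independent, as is assumed in [1, Lemma 1].
- For independent *pairs*, we give a counterexample to the published inequality and prove a corrected one. Only the terms for similar pairs change.

Several ingredients are classical. Poisson sample sizes go back to Kac [10], and the identity that we use for them is an elementary case of the Mecke equation [11]. A comparison of two maximizers also underlies each induction step in the textbook proof of contraction [7]. The splitting of a loss into an even part and a linear part is from [12], [13]. A different contraction principle without symmetrization, based on convex order, appears in [14]. We know of no earlier statement of our Lemma 1.

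Section 2 fixes the setting, and Section 3 proves the bound. Section 4 treats paired sampling and two variants of the assumptions. Section 5 concludes.

## 2 Preliminaries

We write $Pu=\mathbb E_{X\sim P}[u(X)]$, and all logarithms are natural.

### 2.1 Generation Process of Training Bags

Let $p_+$ and $p_-$ be the distributions of positive and negative bags. As in [4], the positive class prior satisfies $1/2<\theta<1$. Put

$$\kappa=2\theta-1,\qquad \theta_{\rm S}=\theta^2+(1-\theta)^2,\qquad \theta_{\rm D}=2\theta(1-\theta).$$

A member of a similar pair, a member of a dissimilar pair, and an unlabeled bag have the respective distributions

$$P_{\rm S}=\frac{\theta^2p_++(1-\theta)^2p_-}{\theta_{\rm S}},\qquad P_{\rm D}=\frac{p_++p_-}{2},\qquad P_{\rm U}=\theta p_++(1-\theta)p_-.$$

The data are three independent samples: $N_{\rm S}$ similar pairs, $N_{\rm D}$ dissimilar pairs, and $N_{\rm U}$ i.i.d. bags from $P_{\rm U}$. Pooling the members of the pairs gives empirical distributions $\widehat P_{\rm S},\widehat P_{\rm D},\widehat P_{\rm U}$ on $2N_{\rm S}$, $2N_{\rm D}$, and $N_{\rm U}$ bags. Two sampling models must be distinguished.

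- **Pointwise sampling.** The $2N_{\rm S}$ pooled bags are i.i.d. from $P_{\rm S}$, and the $2N_{\rm D}$ pooled bags are i.i.d. from $P_{\rm D}$.
- **Paired sampling.** The similar pairs are i.i.d. from $(\theta^2p_+\otimes p_++(1-\theta)^2p_-\otimes p_-)/\theta_{\rm S}$, and the dissimilar pairs are i.i.d. from $(p_+\otimes p_-+p_-\otimes p_+)/2$.

The two are identified for similar pairs in [1, Lemma 1]. Likewise, [4] describes paired sampling but states its bound with the pooled sample sizes. The models differ, since the members of a similar pair share a label. We treat both.

### 2.2 Risk Estimator

The double hinge loss is $\ell(z,y)=\max(-yz,0,\frac12-\frac12yz)$ for $y\in\{+1,-1\}$. Define

$$\mathcal L(z,y)=\frac{\theta\,\ell(z,y)-(1-\theta)\,\ell(z,-y)}{\kappa},\qquad \widetilde{\mathcal L}(z)=\frac{\ell(z,+1)-\ell(z,-1)}{\kappa}.$$

Let $\beta_1,\beta_2,\beta_3\ge0$ sum to one. Grouped by sample, the estimator in [4, Eq. (8)] and its expectation are

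$$\widehat R^{\rm bag}_{\rm SDU}(g)=\sum_{j\in\{\rm S,D,U\}}\widehat P_j(f_j\circ g),\qquad R^{\rm bag}_{\rm SDU}(g)=\sum_{j\in\{\rm S,D,U\}}P_j(f_j\circ g),\tag{1}$$

where

$$\begin{aligned}
f_{\rm S}(z)&=\theta_{\rm S}\big(\beta_1\mathcal L(z,+1)+\beta_2\widetilde{\mathcal L}(z)\big),\\
f_{\rm D}(z)&=\theta_{\rm D}\big(\beta_1\mathcal L(z,-1)-\beta_3\widetilde{\mathcal L}(z)\big),\\
f_{\rm U}(z)&=\beta_2\mathcal L(z,-1)+\beta_3\mathcal L(z,+1).
\end{aligned}$$

### 2.3 Function Class

For a given vector $\boldsymbol\phi$ of basis functions with $\sup_X\|\boldsymbol\phi(X)\|\le C_{\boldsymbol\phi}$, let

$$\mathcal G=\{g=\boldsymbol w^\top\boldsymbol\phi:\|\boldsymbol w\|\le C_{\boldsymbol w}\},\qquad B=C_{\boldsymbol w}C_{\boldsymbol\phi}.$$

The assumption $\mathfrak R_n(\mathcal G)\le C_{\mathcal G}/\sqrt n$ of [4] is understood as in [1], [2]. For every $n$ and every density $\mu$,

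$$\mathfrak R_n(\mathcal G):=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_ig(X_i)\le\frac{C_{\mathcal G}}{\sqrt n},\tag{2}$$

where the $X_i\sim\mu$ and the uniform signs $\sigma_i$ are independent. Section 4.2 covers the normalization of [6] as well. We use only the consequence

$$V:=C_{\boldsymbol w}\max_j\big(P_j\|\boldsymbol\phi\|^2\big)^{1/2}\le\min(B,C_{\mathcal G}).\tag{3}$$

The bound by $B$ is immediate. For the other, take $n=1$ in Eq. (2), so that $C_{\boldsymbol w}\mathbb E_\mu\|\boldsymbol\phi\|\le C_{\mathcal G}$, and let $\mu$ be $P_j$ conditioned on $\|\boldsymbol\phi\|^2\ge P_j\|\boldsymbol\phi\|^2$.

### 2.4 Standard Tools

We use Stirling's bound $n!\ge\sqrt{2\pi n}\,(n/e)^n$ and McDiarmid's inequality [8]. The latter concerns a function $Z$ of independent variables that changes by at most $c_i$ when only the $i$-th variable is changed. It states that, for every $s>0$,

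$$\Pr\Big(Z>\mathbb EZ+s\sqrt{\tfrac12\textstyle\sum_ic_i^2}\Big)\le e^{-s^2}.\tag{4}$$

## 3 Analysis of Generalization Error Bound

**Theorem 1** (Theorem 1 in [4]). *In the setting of Section 2 with pointwise sampling, for any $\delta>0$, with probability at least $1-3\delta$,*

$$\begin{aligned}
&\sup_{g\in\mathcal G}\Big|R^{\rm bag}_{\rm SDU}(g)-\widehat R^{\rm bag}_{\rm SDU}(g)\Big|\\
&\le\Big[\frac{\theta\beta_1+\beta_2}{\sqrt{2N_{\rm S}}}+\frac{\theta\beta_1+\beta_3}{\sqrt{2N_{\rm D}}}+\frac{\theta\beta_2+\theta\beta_3}{\sqrt{N_{\rm U}}}\Big]\frac{C_{\mathcal G}}{2\theta-1}\\
&\quad+\Big[\frac{(\beta_1+2\beta_2)\theta_{\rm S}}{\sqrt{4N_{\rm S}}}+\frac{(\beta_1+2\beta_3)\theta_{\rm D}}{\sqrt{4N_{\rm D}}}+\frac{\beta_2+\beta_3}{\sqrt{2N_{\rm U}}}\Big]\frac{C_{\boldsymbol w}C_{\boldsymbol\phi}}{2\theta-1}\sqrt{\log\frac4\delta}.
\end{aligned}\tag{5}$$

### 3.1 Adding One Bag

The idea is that, for a sample of Poisson size, the maximizer of the deviation of a monotone loss has an expected *linear* deviation that is at least as large. The linear deviation is then bounded by the Cauchy–Schwarz inequality.

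**Lemma 1.** *Let $f:\mathbb R\to\mathbb R$ be monotone and $\rho$-Lipschitz, and let $\widehat P$ be the empirical distribution of $n$ i.i.d. bags from $P$. With $q_n=1/\sqrt{2\pi n}$,*

$$\mathbb E\sup_{g\in\mathcal G}(\widehat P-P)(f\circ g)\le\frac{\rho\,C_{\boldsymbol w}(P\|\boldsymbol\phi\|^2)^{1/2}}{(1-q_n)\sqrt n}.$$

*Proof.* Since $\mathcal G=-\mathcal G$, we may assume that $f$ is nondecreasing. Then $v(z)=\rho z-f(z)$ is also nondecreasing. By continuity in $\boldsymbol w$ and bounded convergence, it suffices to bound the expected maximum $\Delta$ over an arbitrary finite list of classifiers from $\mathcal G$.

Let $X_1,X_2,\ldots$ be i.i.d. from $P$. For $k\ge0$, put

$$T_k(u)=\sum_{i=1}^ku(X_i)-nPu,$$

and let $g_k$ be the first classifier in the list that maximizes the score $T_k(f\circ g)$. It is a symmetric function of $X_1,\ldots,X_k$. Passing from $k$ to $k+1$ adds $f(g(X_{k+1}))$ to the score of each $g$. A classifier can overtake $g_k$ only by gaining strictly more than $g_k$ does. Hence

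$$g_{k+1}(X_{k+1})\ge g_k(X_{k+1}).\tag{6}$$

Let $K$ be an independent Poisson variable with mean $n$. Its probabilities $a_k$ satisfy $(k+1)a_{k+1}=na_k$. Using symmetry, Eq. (6), and the independence of $X_{k+1}$ from $g_k$, in that order, we get

$$\begin{aligned}
\mathbb E\sum_{i=1}^Kv(g_K(X_i))&=\sum_{k\ge0}(k+1)a_{k+1}\,\mathbb E\,v(g_{k+1}(X_{k+1}))\\
&\ge n\sum_{k\ge0}a_k\,\mathbb E\,v(g_k(X_{k+1}))=n\,\mathbb E\,P(v\circ g_K).
\end{aligned}$$

This says that $\mathbb E\,T_K(v\circ g_K)\ge0$. Therefore

$$\mathbb E\,T_K(f\circ g_K)\le\rho\,\mathbb E\,T_K(g_K)\le\rho\,C_{\boldsymbol w}\mathbb E\|T_K(\boldsymbol\phi)\|\le\rho\,C_{\boldsymbol w}\sqrt{nP\|\boldsymbol\phi\|^2}.\tag{7}$$

The last step uses $\mathbb E\|T_K(\boldsymbol\phi)\|^2=\mathbb E[K]\,P\|\boldsymbol\phi-P\boldsymbol\phi\|^2+\operatorname{Var}(K)\|P\boldsymbol\phi\|^2=nP\|\boldsymbol\phi\|^2$.

To return to sample size $n$, take $u=f\circ g_n$. The mean of $u(X_i)-Pu$ is $\Delta$ for $i\le n$ and zero for $i>n$. Since $K$ is independent of the bags, $(K-n)Pu$ also has mean zero. Thus

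$$\mathbb E\,T_K(f\circ g_K)\ge\mathbb E\,T_K(u)=\Delta\,\mathbb E\min(K,n).\tag{8}$$

Finally, $\sum_{k<n}(n-k)a_k$ telescopes to $na_n$, and $a_n\le q_n$ by Stirling's bound. So $\mathbb E\min(K,n)\ge n(1-q_n)$, and Eqs. (7) and (8) give the claim. ∎

### 3.2 Proof of Theorem 1

We may assume that $\delta<1/3$. Put $\tau=\sqrt{\log(4/\delta)}$ and $s=\sqrt{\log(2/(3\delta))}$, and let $(n_{\rm S},n_{\rm D},n_{\rm U})=(2N_{\rm S},2N_{\rm D},N_{\rm U})$.

**Step 1: Monotone losses.** Since $\ell(z,y)=\frac12\max(1,|z|)-\frac12yz$, we have

$$\mathcal L(z,y)=\frac{\max(1,|z|)}2-\frac{yz}{2\kappa},\qquad\widetilde{\mathcal L}(z)=-\frac z\kappa.\tag{9}$$

Because $0<\kappa<1$, both are monotone in $z$. Their Lipschitz constants are $\theta/\kappa$ and $1/\kappa$, and on $[-B,B]$ they vary by $B/\kappa$ and $2B/\kappa$. Hence each $f_j$ is a sum of two monotone functions whose Lipschitz constants add to $\rho_j$, and $f_j$ varies by at most $r_j$ on $[-B,B]$, with the following values.

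| $j$ | $\rho_j$ | $r_j$ |
|---|---|---|
| S | $\theta_{\rm S}(\theta\beta_1+\beta_2)/\kappa$ | $\theta_{\rm S}(\beta_1+2\beta_2)B/\kappa$ |
| D | $\theta_{\rm D}(\theta\beta_1+\beta_3)/\kappa$ | $\theta_{\rm D}(\beta_1+2\beta_3)B/\kappa$ |
| U | $\theta(\beta_2+\beta_3)/\kappa$ | $(\beta_2+\beta_3)B/\kappa$ |

Define

$$Z_j^\pm=\sup_{g\in\mathcal G}\pm(\widehat P_j-P_j)(f_j\circ g),\qquad b_j=\frac{\rho_jV}{\sqrt{n_j}}+\frac{r_j\tau}{\sqrt{2n_j}}.$$

By Eq. (3) and $\theta_{\rm S},\theta_{\rm D}\le1$, the sum $\sum_jb_j$ is at most the right side of Eq. (5). By Eq. (1), it suffices to show that $\Pr(\sum_jZ_j^\pm>\sum_jb_j)\le3\delta/2$ for each sign. Since $Z_j^\pm\le r_j$ always holds, we may restrict both sums to $J=\{j:b_j<r_j\}$.

**Step 2: Expectations.** Fix $j\in J$, drop the subscript, and write $q=q_n$ and $x=\rho V/(r\sqrt n)$. Lemma 1, applied to the two monotone summands of $\pm f_j$, gives $\mathbb EZ^\pm\le rx/(1-q)$. We check that the gap between $\tau$ and $s$ absorbs the factor $1/(1-q)$.

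The table gives $\rho V\le\rho B\le r$, so $x\le1/\sqrt n$. As $q<1/2$, we have $x(1-x)\le(1-q)\max(x,q)\le(1-q)/\sqrt n$. Also, $b<r$ means that $\tau/\sqrt{2n}<1-x$. Therefore

$$(1-x)\frac{qx}{1-q}\le\frac1{\sqrt{2\pi}\,n}<\frac{\log6}{4n}=\frac{\tau^2-s^2}{4n}\le\frac{\tau(\tau-s)}{2n}\le(1-x)\frac{\tau-s}{\sqrt{2n}}.$$

Canceling $1-x$ and using $x/(1-q)=x+qx/(1-q)$, we obtain

$$\mathbb EZ_j^\pm+\frac{r_js}{\sqrt{2n_j}}\le b_j\qquad(j\in J).\tag{10}$$

**Step 3: Concentration.** Changing one bag of sample $j$ changes $Z_j^\pm$ by at most $r_j/n_j$. By Eqs. (4) and (10), for each sign, outside an event of probability at most $e^{-s^2}=3\delta/2$,

$$\sum_{j\in J}Z_j^\pm\le\sum_{j\in J}\mathbb EZ_j^\pm+s\Big(\sum_{j\in J}\frac{r_j^2}{2n_j}\Big)^{1/2}\le\sum_{j\in J}\Big(\mathbb EZ_j^\pm+\frac{r_js}{\sqrt{2n_j}}\Big)\le\sum_{j\in J}b_j.$$

This proves Theorem 1. ∎

## 4 Further Analysis

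Nothing in this section is needed for Theorem 1.

### 4.1 Paired Sampling

Under paired sampling, the same proof works if a similar pair counts as one observation. A dissimilar pair may still count as two.

**Theorem 2.** *In the setting of Section 2 with paired sampling, for any $\delta>0$, Eq. (5) holds with probability at least $1-3\delta$ after $N_{\rm S}$ is replaced by $N_{\rm S}/2$ on its right side.*

*Proof.* We recheck Eq. (10) and the bounded differences for the two paired samples.

For the similar pairs, set $n_{\rm S}=N_{\rm S}$. The first members form an i.i.d. sample from $P_{\rm S}$, and so do the second members. Since $Z_{\rm S}^\pm$ is at most the average of the two corresponding suprema, Step 2 applies unchanged. In Step 3, each pair is one variable, with difference bound $r_{\rm S}/n_{\rm S}$.

For the dissimilar pairs, keep $n_{\rm D}=2N_{\rm D}$. The estimator ignores the order within a pair, so this sample amounts to $N_{\rm D}$ bags from $p_+$ and $N_{\rm D}$ bags from $p_-$, all independent. The difference bounds are therefore unchanged.

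To bound $\mathbb EZ_{\rm D}^\pm$, note that Lemma 1 remains true with $\sqrt2$ in place of $1/(1-q_n)$. For $n\ge2$, this is because $1/(1-q_n)<\sqrt2$. For $n=1$, the Lipschitz property bounds the expected supremum by

$$\rho\,C_{\boldsymbol w}\mathbb E\|\boldsymbol\phi(X_1)-\boldsymbol\phi(X_2)\|\le\rho\,C_{\boldsymbol w}\sqrt{2P\|\boldsymbol\phi\|^2}.$$

Applying this version to $p_+$ and $p_-$, averaging, and using concavity of the square root gives $\mathbb EZ_{\rm D}^\pm\le2\rho_{\rm D}V/\sqrt{2N_{\rm D}}$. Thus Eq. (10) holds if $b_{\rm D}$ is defined with $2\rho_{\rm D}$ in place of $\rho_{\rm D}$. Since $2\theta_{\rm D}\le1$, this $b_{\rm D}$ is still at most the sum of the two terms in Eq. (5) that involve $N_{\rm D}$. Step 3 completes the proof. ∎

The next result shows that a correction is unavoidable.

**Proposition 1.** *Let $A>0$ and $\theta\in(1/2,1)$ satisfy $A\theta_{\rm S}<\sqrt2\,\theta_{\rm D}$. Multiply the term $(\beta_1+2\beta_2)\theta_{\rm S}/\sqrt{4N_{\rm S}}$ in Eq. (5) by $A$. For some $\delta>0$ and some instance of the setting of Section 2 with paired sampling, the resulting inequality fails with probability greater than $3\delta$.*

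*Proof.* Let the domain consist of one positive and one negative bag, and let $\boldsymbol\phi(X)\in\{+1,-1\}$ be the label of $X$. Take $C_{\boldsymbol w}=C_{\boldsymbol\phi}=1$, so that Eq. (2) holds with any fixed $C_{\mathcal G}\ge1$. Take $\beta_1=\beta_2=\beta_3=1/3$ and $N_{\rm D}=N_{\rm U}=N_{\rm S}^2$, and consider $g=\boldsymbol\phi$.

By Eq. (9), $f_{\rm U}\circ g$ is constant. Every dissimilar pair contains both bags, so $\widehat P_{\rm D}=P_{\rm D}$. Hence

$$\big|\widehat R^{\rm bag}_{\rm SDU}(g)-R^{\rm bag}_{\rm SDU}(g)\big|=\frac{\theta_{\rm S}}{2\kappa}\,|\overline Y-\mathbb E\overline Y|,$$

where $\overline Y$ is the average of the $N_{\rm S}$ labels of the similar pairs. These labels are i.i.d. with variance $\theta_{\rm D}^2/\theta_{\rm S}^2$.

Multiply by $2\kappa\sqrt{N_{\rm S}}$ and let $N_{\rm S}\to\infty$. By the central limit theorem, the deviation converges in distribution to $\theta_{\rm D}|\xi|$, where $\xi$ is standard normal. The proposed bound converges to $c+A\theta_{\rm S}\sqrt{\log(4/\delta)}$, where $c$ does not depend on $\delta$. The lower limit of the failure probability is therefore at least

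$$\Pr\Big(\theta_{\rm D}|\xi|>c+A\theta_{\rm S}\sqrt{\log(4/\delta)}\Big)=\delta^{\gamma+o(1)}\quad(\delta\to0),\qquad\gamma=\frac{A^2\theta_{\rm S}^2}{2\theta_{\rm D}^2}<1.$$

This exceeds $3\delta$ for small $\delta$. Fix such a $\delta$ and take $N_{\rm S}$ large. ∎

The choice $A=1$ is allowed at $\theta=0.7$, the prior used in the experiments of [4], because $0.58<0.42\sqrt2$. So Eq. (5) itself is false in general under paired sampling. Every $A<\sqrt2$ is allowed when $\theta$ is close enough to $1/2$. Hence the factor $\sqrt2$ that Theorem 2 places on this term is the smallest one valid for all priors.

### 4.2 Variants of the Assumptions

**Normalization of the Rademacher Complexity.** The complexity in [6] is twice the one in Eq. (2). With that definition, both theorems hold even if $\mathfrak R_n(\mathcal G)\le C_{\mathcal G}/\sqrt n$ is assumed, for all $n$, only under the three distributions $P_j$.

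To see this, let $m=P_j\|\boldsymbol\phi\|^2$, which we may assume is positive, and let $W=\|\sum_{i\le n}\sigma_i\boldsymbol\phi(X_i)\|$. Then $\mathbb EW^2=nm$ and $\mathbb EW^4\le3n^2m^2+nC_{\boldsymbol\phi}^4$. By Hölder's inequality,

$$C_{\mathcal G}\ge\frac{2C_{\boldsymbol w}\mathbb EW}{\sqrt n}\ge\frac{2C_{\boldsymbol w}(\mathbb EW^2)^{3/2}}{\sqrt{n\,\mathbb EW^4}}.$$

Letting $n\to\infty$ gives $C_{\mathcal G}\ge2C_{\boldsymbol w}\sqrt{m/3}\ge C_{\boldsymbol w}\sqrt m$, so Eq. (3) still holds.

**Basis Functions Centered at Training Bags.** The analysis in [4] takes $\mathcal G$ as given, and so have we. Its implementation uses $\boldsymbol\phi(X)=(\Phi(X)^\top\Phi(X_i))_{i=1}^M$, where $\Phi$ is the feature map of a polynomial kernel and the centers $X_i$ are the training bags. Both theorems cover this case, with $C_{\mathcal G}=C_{\boldsymbol w}C_{\boldsymbol\phi}$, provided that $C_{\boldsymbol\phi}$ bounds $\|\boldsymbol\phi\|$ for every choice of centers.

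Indeed, let $H=\sup_X\|\Phi(X)\|$. Taking all centers equal to $X$ shows that $\sqrt M H^2\le C_{\boldsymbol\phi}$. Every classifier then lies in the fixed class $\{\boldsymbol a^\top\Phi:\|\boldsymbol a\|\le C_{\boldsymbol w}\sqrt M H\}$. For this class, $V\le B\le C_{\boldsymbol w}C_{\boldsymbol\phi}$, and our proofs apply.

## 5 Conclusion

We proved the generalization error bound of Feng et al. [4], with its published constants, under pointwise sampling. Monotonicity of the losses allows a single comparison of maximizers to do the work of symmetrization and contraction. Under paired sampling, the published inequality is false in general, and the same argument proves it once each similar pair is counted as one observation.

The argument is limited to losses that split into monotone parts, and its constant is the sum of the Lipschitz constants of those parts. We do not know whether the factor $1/(1-q_n)$ can be removed from Lemma 1. If it can, the numerical check in Step 2 becomes unnecessary.
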